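# An Elementary Proof of Posterior Concentration under Rescaled and Hierarchical Matérn and Confluent Hypergeometric Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process prior that is smoother than the regression function can still attain the minimax rate if its lengthscale shrinks with the sample size. Fang and Bhadra (2023) obtain results of this kind for the Matérn and Confluent Hypergeometric (CH) classes through small ball probabilities, metric entropy and the general theory of posterior contraction. We give a direct proof for the rescaled priors. It consists of the formula for the Gaussian posterior and two Taylor expansions, applies to every fixed design, and needs only Hölder regularity. The same two estimates, together with one quadratic test, give the adaptive rate for the hierarchical priors. We also show that the CH lengthscale must be modified when the tail parameter diverges, and we supply the modification.

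## 1. Introduction

Gaussian processes (GPs) are standard priors for an unknown regression function, and a basic question is how fast the posterior concentrates around the truth. The answer depends on the covariance function. A common choice is the isotropic Matérn covariance,

$$
C_M(h)=\sigma^2\frac{2^{1-v}}{\Gamma(v)}\Big(\frac{\sqrt{2v}\,h}{\phi}\Big)^v\mathcal K_v\Big(\frac{\sqrt{2v}\,h}{\phi}\Big),\tag{1}
$$

where $v>0$ is the smoothness, $\phi>0$ is the lengthscale and $\mathcal K_v$ is the modified Bessel function of the second kind. Ma and Bhadra (2023) mix (1) over $\phi$ to obtain the polynomially decaying CH covariance,

$$
C_{CH}(h)=\sigma^2\frac{\Gamma(v+\alpha)}{\Gamma(v)\Gamma(\alpha)}\int_0^\infty e^{-vh^2t/\beta^2}\,t^{\alpha-1}(1+t)^{-v-\alpha}\,dt,\tag{2}
$$

with tail parameter $\alpha$ and lengthscale $\beta$.

For a truth of regularity $\eta$ in $d$ variables, van der Vaart and van Zanten (2011) show that the Matérn prior with $v=\eta$ attains the minimax rate $n^{-\eta/(2\eta+d)}$. Their earlier papers (2007, 2009) show that a smooth prior can be made suitable for a rough truth by deterministic or random rescaling. Fang and Bhadra (2023), hereafter FB, apply this idea to (1) and (2) for all $v\ge\eta$. Their main result is the minimax rate under rescaling (FB Theorems 3.4 and 3.8), followed by hierarchical versions (FB Theorems 3.11 and 3.13). Their argument passes from the reproducing kernel Hilbert space (RKHS) to the entropy of Sobolev balls, then to small ball probabilities, and finally to a general contraction theorem. Szabó, Hadji and van der Vaart (2023) use similar tools for Hölder truths when $d=1$ and $v$ is a half-integer, with a hyperprior that depends on $n$.

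We work instead with the $n\times n$ covariance matrix. Taylor expansion of $e^{i\lambda\cdot x}$ bounds the variance, and Taylor expansion of the truth bounds the bias. No RKHS theory, entropy bound, small ball estimate, sampling inequality or general contraction theorem is used. Beyond basic Fourier analysis and Gaussian calculus, we quote only Whitney's extension theorem, to define the truth outside its domain.

Several ingredients are known. Decomposing the risk of a conjugate posterior is standard (Knapik, van der Vaart and van Zanten, 2011), as is the use of the effective dimension in kernel regression (Zhang, 2005). Sanz-Alonso (2026) gives a bias–variance analysis with explicit lengthscales for quasi-uniform designs on the torus. Our bias bound uses the band-limited mollifier of van der Vaart and van Zanten (2011), which FB also use.

The closest work to our variance bound is Janz, Akhavan and Tsybakov (2026). They use the projection inequality (5) below, and they integrate it to bound a log-determinant, as we do in Appendix A.3. They treat a fixed Matérn kernel through an RKHS embedding and sampling inequalities, and their Remark 3 gives a spectral calculation for noninteger $v$. Our Lemma 3.1 replaces these steps by one integral, valid for every $v$ and every lengthscale.

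We prove FB Theorems 3.4, 3.11 and 3.13 in full, and FB Theorem 3.8 for bounded $\alpha$, all without the Sobolev assumption on the truth. Two statements in FB need correction.

- FB Theorem 3.8 also allows $\alpha\to\infty$, and in that case its bound is false (Proposition B.2). Multiplying the lengthscale by $\sqrt\alpha$ restores the bound, however fast $\alpha$ grows.
- FB deduce their adaptive rates from sieves asserted in their Theorems 3.10 and 3.12. These sieves do not exist (Proposition B.3), so the adaptive rates require a different argument.

Section 2 fixes notation and computes the posterior risk. Section 3 states the results for rescaled and hierarchical priors, Section 4 treats anisotropy, and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries on the Posterior under a Gaussian Process Prior

### 2.1. Notation and the Space of Hölder Functions

Let $\mathcal T\subset\mathbb R^d$ be a bounded convex domain. For $\eta>0$, let $j$ be the largest integer strictly below $\eta$. The space $C^\eta(\mathcal T)$ consists of the $j$ times differentiable functions whose derivatives of order $j$ are Hölder continuous with exponent $\eta-j$. We assume throughout that

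$$w_0\in C^\eta(\mathcal T),\qquad 0<\eta\le v.$$

Whitney's theorem (Stein, 1970, Chapter VI, Theorem 4) implies that such a function is the restriction of a function in $C^\eta(\mathbb R^d)$. Its compatibility conditions hold by Taylor's formula, because $\mathcal T$ is convex. After multiplying by a smooth cutoff, we may take $w_0\in C^\eta(\mathbb R^d)$ with compact support.

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. The Fourier transform is normalized so that $h(x)=\int e^{i\lambda\cdot x}\hat h(\lambda)\,d\lambda$. Constants in $\lesssim$ and $\asymp$ never depend on $n$, the design or the lengthscale. Put

$$
\varepsilon_n=n^{-\frac{\eta}{2\eta+d}},\qquad N=n\varepsilon_n^2=n^{\frac d{2\eta+d}},\qquad a_n=n^{\frac{v-\eta}{(2\eta+d)v}},\tag{3}
$$

and note that $1\le a_n^d\le N\le n$.

### 2.2. The Posterior Risk in Regression with Fixed Design

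We observe $Y_i=w_0(x_i)+\xi_i$ at arbitrary points $x_1,\dots,x_n\in\mathcal T$, with independent errors $\xi_i\sim\mathcal N(0,\sigma_0^2)$ and $\sigma_0$ known. Dividing by $\sigma_0$, we take $\sigma_0=1$. With $\|w\|_n^2=n^{-1}\sum_i w(x_i)^2$, the quantity to be bounded is

$$R_n=E_{w_0}\int\|w-w_0\|_n^2\,d\Pi_n(w\mid Y).$$

Let $f=(w_0(x_i))_{i\le n}$ and $W=(w(x_i))_{i\le n}$. A centered GP prior gives $W\sim\mathcal N(0,K)$. The posterior of $W$ is then $\mathcal N(SY,S)$, where $S=K(I+K)^{-1}$. Since $0\preceq S\preceq I$,

$$
nR_n=|(I-S)f|^2+\operatorname{tr}S^2+\operatorname{tr}S\;\le\; f^\top(I+K)^{-1}f+2\operatorname{tr}S.\tag{4}
$$

Also $S\preceq K$, so every orthogonal projection $P$ satisfies

$$
\operatorname{tr}S=\operatorname{tr}(PS)+\operatorname{tr}((I-P)S)\le\operatorname{rank}P+\operatorname{tr}((I-P)K).\tag{5}
$$

## 3. Posterior Contraction Rates for Isotropic Priors

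### 3.1. A Risk Bound for Rescaled Stationary Processes

We say that a centered stationary GP with variance $\sigma^2$ has *scale* $a>0$ if its spectral density satisfies

$$
c_1\frac{a^{2v}}{(a+|\lambda|)^{2v+d}}\le m(\lambda)\le c_2\frac{a^{2v}}{|\lambda|^{2v+d}},\tag{6}
$$

where $c_1,c_2>0$ are fixed constants. With $e_\lambda=(e^{i\lambda\cdot x_1},\dots,e^{i\lambda\cdot x_n})^\top$, the covariance matrix is

$$K=\int e_\lambda e_\lambda^*\,m(\lambda)\,d\lambda.\tag{7}$$

Define $r$ by

$$r^{2v+d}=na^{2v}.\tag{8}$$

This is the frequency at which the spectral tail falls to the noise level $1/n$.

The first lemma controls the variance. For a cube $Q$, let $\ell_Q$ be its side and $n_Q$ the number of indices $i$ with $x_i\in Q$.

**Lemma 3.1.** *Let $\mathcal Q$ be a finite family of disjoint cubes covering the design. Let $P$ be the orthogonal projection onto the vectors $(p(x_i))_{i\le n}$, where $p$ is a polynomial of degree at most $\lfloor v\rfloor$ on each cube. Then $\operatorname{rank}P\lesssim\#\mathcal Q$ and*

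$$\int|(I-P)e_\lambda|^2\,|\lambda|^{-2v-d}\,d\lambda\lesssim\sum_{Q\in\mathcal Q}n_Q\ell_Q^{2v}.$$

For $s\ge1$, cover $\mathcal T$ by $O(s^d)$ disjoint cubes of side $1/s$. Then (5)–(7) and the lemma give

$$\operatorname{tr}S\lesssim s^d+na^{2v}s^{-2v}.\tag{9}$$

The second lemma controls the bias.

**Lemma 3.2.** *For a prior of scale $a$, we have $f^\top(I+K)^{-1}f\lesssim nr^{-2\eta}+a^d$.*

If $1\le a\le n^{1/d}$, then $1\le a\le r$, and the choice $s=r$ in (9) gives $\operatorname{tr}S\lesssim r^d$. Substituting both bounds in (4) proves the following theorem.

**Theorem 3.3.** *For a prior of scale $a\in[1,n^{1/d}]$ and every design,*

$$R_n\lesssim r^{-2\eta}+\frac{r^d}{n}.$$

### 3.2. Rates for the Rescaled Matérn Class

The spectral density of (1) is $\phi^{-2v}(2v\phi^{-2}+|\lambda|^2)^{-v-d/2}$, times a constant depending only on $v,d,\sigma$. The Matérn prior therefore has scale $a=1/\phi$. For $a=a_n$, equation (8) gives $r=n^{1/(2\eta+d)}$, and both terms in Theorem 3.3 equal $\varepsilon_n^2$. This proves FB Theorem 3.4.

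**Theorem 3.4.** *Let $w_0\in C^\eta(\mathcal T)$ and $v\ge\eta>0$. For the Matérn prior with $\phi=n^{-\frac{v-\eta}{(2\eta+d)v}}$ and every fixed design,*

$$E_{w_0}\int\|w-w_0\|_n^2\,d\Pi_n(w\mid Y)\lesssim n^{-\frac{2\eta}{2\eta+d}}.$$

### 3.3. Rates for the Rescaled CH Class

Averaging the Matérn bounds over $\phi$ shows that the CH prior has scale $a=\sqrt\alpha/\beta$, uniformly in $\alpha>d/2+1$ (Lemma B.1). The choice $\beta=1/a_n$ gives $r^d=\alpha^{vd/(2v+d)}N$, while $\beta=\sqrt\alpha/a_n$ gives $r^d=N$. Theorem 3.3 now yields the next result.

**Theorem 3.5.** *Let $w_0\in C^\eta(\mathcal T)$ and $v\ge\eta>0$. Consider the CH prior with $\alpha=\alpha_n>d/2+1$ and any fixed design. The following bounds hold with constants independent of $\alpha$.*

1. *If $\beta=1/a_n$ and $\alpha\lesssim\sqrt{\ln\ln n}$, then $R_n\lesssim\alpha^{vd/(2v+d)}\varepsilon_n^2$ for large $n$. In particular, $R_n\lesssim\varepsilon_n^2$ when $\alpha$ is bounded.*
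2. *If $\beta=\sqrt\alpha/a_n$, then $R_n\lesssim\varepsilon_n^2$, with no restriction on the growth of $\alpha$.*

Proposition B.2 shows that the power of $\alpha$ in part 1 is attained. Thus the bound of FB Theorem 3.8 holds for all designs exactly when $\alpha$ is bounded.

### 3.4. Adaptive Rates

Now let $A=1/\phi$ in the Matérn case, or $A=1/\beta$ in the CH case with $\alpha>d/2+1$ fixed. As in FB, give $A$ a density $g$ satisfying

$$C_1a^pe^{-D_1a^d}\le g(a)\le C_2a^pe^{-D_2a^d},\qquad a\ge a_0,\tag{10}$$

where $C_1,C_2,D_1,D_2>0$, $p\ge0$ and $a_0\ge1$. Given $A=a$, the prior has scale $a$, with constants that may now depend on $\alpha$. Denote its covariance matrix by $K_a$.

We compare two laws for $(A,W,Y)$. Under $\mathbb P_\Pi$, the pair $(A,W)$ is drawn from the prior and then $Y\sim\mathcal N(W,I)$. Under $\mathbb P_0$, the data $Y\sim\mathcal N(f,I)$ are drawn first and then $(A,W)$ is drawn from the posterior. Lemmas 3.1 and 3.2 imply that an event which is very unlikely under the first law is unlikely under the second. This is a form of remote contiguity (Kleijn, 2021).

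**Lemma 3.6.** *There is a constant $C_0>0$ such that $\mathbb P_0(E)^2\le e^{C_0N}\,\mathbb P_\Pi(E)$ for every event $E$.*

**Theorem 3.7.** *Let $w_0\in C^\eta(\mathcal T)$ and $v\ge\eta>0$. For either hierarchical prior, every sequence of fixed designs and every sufficiently large constant $M$,*

$$E_{w_0}\Pi_n\big(w:\|w-w_0\|_n>Mn^{-\frac{\eta}{2\eta+d}}\mid Y\big)\to0.$$

The proof chooses a threshold $b$ from the design, by adaptive dyadic subdivision in the manner of Birman and Solomjak (1967). One quadratic test excludes $A>b$. When $A\le b$, one least squares estimator is close to both $W$ and $f$. The use of an estimator in place of an entropy bound follows Giné and Nickl (2011).

## 4. Posterior Contraction Rates for Anisotropic Priors

Let $C$ be (1) with $\phi=1$ or (2) with $\beta=1$, and let $m$ be its spectral density. For a positive definite matrix $B$ with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, the covariance $C(\sqrt{h^\top Bh})$ has spectral density $(\det B)^{-1/2}m(B^{-1/2}\lambda)$.

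If $\lambda_{\min}\asymp\lambda_{\max}$, then $\det B\asymp\lambda_{\max}^d$ and $|B^{-1/2}\lambda|\asymp|\lambda|/\sqrt{\lambda_{\max}}$. So (6) holds with the scale multiplied by $\sqrt{\lambda_{\max}}$, and Theorem 3.3 applies.

**Theorem 4.1.** *Suppose that $\lambda_{\min}\asymp\lambda_{\max}=a_n^2$. Then $R_n\lesssim\varepsilon_n^2$ for the anisotropic Matérn prior, and for the anisotropic CH prior with bounded $\alpha>d/2+1$.*

FB Theorem 4.1 is printed with $\lambda_{\max}=a_n$. Since $B=\phi^{-2}I$ recovers (1), the square is the choice consistent with the isotropic result.

## 5. Discussion

The proof for the rescaled Matérn prior consists of (4), (5) and Appendices A.1 and A.2. It uses the covariance only through (6): the upper bound controls the variance and the lower bound controls the bias. For this reason the CH and anisotropic cases need only a computation of the scale.

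The method relies on Gaussian errors and on the empirical norm. It does not give the supremum-norm small ball estimates of FB, which remain useful for nonconjugate models such as classification. We have not revisited their results on suboptimal lengthscales (FB Theorems 3.5 and 3.9).

## Appendix A. Proofs of Main Results

### A.1. Proof of Lemma 3.1

The rank bound is a count of polynomial coefficients. Put $k=\lfloor v\rfloor+1$. On a cube $Q$, the function $e^{i\lambda\cdot x}$ is within $(\sqrt d\,\ell_Q|\lambda|)^k$ of its Taylor polynomial of degree $k-1$ at a corner. It is also within $1$ of the zero polynomial. Choose the better of these two approximations on each cube. Since $Pe_\lambda$ is the best approximation to $e_\lambda$ by complex piecewise polynomials,

$$|(I-P)e_\lambda|^2\lesssim\sum_{Q\in\mathcal Q}n_Q\min(1,\ell_Q|\lambda|)^{2k}.$$

By a change of variable,

$$\int\frac{\min(1,\ell|\lambda|)^{2k}}{|\lambda|^{2v+d}}\,d\lambda=\ell^{2v}\int\frac{\min(1,|\lambda|)^{2k}}{|\lambda|^{2v+d}}\,d\lambda,$$

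and the last integral is finite because $0<v<k$. ∎

### A.2. Proof of Lemma 3.2

Take a real Schwartz function $\zeta$ with $\int\zeta=1$ whose Fourier transform is constant near $0$ and supported in the unit ball. All its moments of positive order vanish. For $s>0$, put $h_s(x)=\int w_0(x-y/s)\zeta(y)\,dy$.

Expand $w_0(x-y)$ about $x$ up to the largest order strictly below $\eta$. The remainder is $O(|y|^\eta)$ uniformly in $x$. As a function of $x$ it is supported on two translates of $\operatorname{supp}w_0$, so its $L_2$ norm is also $O(|y|^\eta)$. Integrating against $\zeta$ gives

$$\|w_0-h_s\|_\infty+\|w_0-h_s\|_{L_2}\lesssim s^{-\eta}.$$

Since $\hat h_s$ vanishes for $|\lambda|>s$, Plancherel's identity yields $\int_{|\lambda|>s}|\hat w_0|^2\lesssim s^{-2\eta}$. By (6), Fubini's theorem and (8),

$$
\begin{aligned}
H^2:=\int\frac{|\hat h_r|^2}{m}&\lesssim\int_{|\lambda|\le r}\big(a^d+a^{-2v}|\lambda|^{2v+d}\big)|\hat w_0|^2\,d\lambda\\
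&\lesssim a^d+a^{-2v}\int_0^r s^{2v+d-1-2\eta}\,ds\;\lesssim\; a^d+nr^{-2\eta}.
\end{aligned}
$$

Let $h=(h_r(x_i))_{i\le n}=\int\hat h_r(\lambda)e_\lambda\,d\lambda$. For $c\in\mathbb R^n$, the Cauchy–Schwarz inequality and (7) give $|c^\top h|\le H(c^\top Kc)^{1/2}$. Hence

$$(c^\top f)^2\le\big(|f-h|\,|c|+H(c^\top Kc)^{1/2}\big)^2\le\big(|f-h|^2+H^2\big)\,c^\top(I+K)c.$$

Taking $c=(I+K)^{-1}f$, we obtain $f^\top(I+K)^{-1}f\le|f-h|^2+H^2\lesssim nr^{-2\eta}+a^d$. ∎

### A.3. Proof of Lemma 3.6

Let $p_0$ and $q_a$ be the densities of $\mathcal N(f,I)$ and $\mathcal N(0,I+K_a)$, and let $q=\int q_a\,g(a)\,da$. Then $d\mathbb P_0/d\mathbb P_\Pi=p_0(Y)/q(Y)$. By the Cauchy–Schwarz inequality, it suffices to show that $\int p_0^2/q\le e^{O(N)}$.

By (10) and $a_n^d\le N$, the interval $I_n=[a_0a_n,2a_0a_n]$ has prior mass at least $e^{-O(N)}$. Convexity of $x\mapsto1/x$ therefore gives

$$\int \frac{p_0^2}{q}\le e^{O(N)}\sup_{a\in I_n}\int \frac{p_0^2}{q_a}.$$

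A Gaussian integral gives

$$
\int\frac{p_0^2}{q_a}=\frac{\det(I+K_a)}{\det(I+2K_a)^{1/2}}\,e^{f^\top(I+2K_a)^{-1}f}\le\det(I+K_a)^{1/2}\,e^{f^\top(I+K_a)^{-1}f}.
$$

For $a\in I_n$ we have $r^d\asymp N$, so the exponent is $O(N)$ by Lemma 3.2.

For the determinant, repeat the derivation of (9) with $tK_a$ in place of $K$. This multiplies the second term by $t$. The choice $s=1+rt^{1/(2v+d)}$ gives

$$t\,\frac{d}{dt}\log\det(I+tK_a)=\operatorname{tr}\big[tK_a(I+tK_a)^{-1}\big]\lesssim1+r^dt^{d/(2v+d)}.$$

Divide by $t$ and integrate over $[1/n,1]$. Since $\log\det(I+K_a/n)\le\operatorname{tr}K_a/n=\sigma^2$, we get $\log\det(I+K_a)\lesssim1+\log n+r^d\lesssim N$. ∎

### A.4. Proof of Theorem 3.7

Call a sequence of events *negligible* if their $\mathbb P_0$-probabilities tend to zero. By Lemma 3.6, events of $\mathbb P_\Pi$-probability at most $e^{-2C_0N}$ are negligible. By (10), this applies to $\{A>L\}$ when $L=C_3N^{1/d}$ and $C_3$ is large enough. We must show that $\{|W-f|>M\sqrt N\}$ is negligible.

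**Step 1: the threshold.** Consider the cubes $Q=\ell(z+[0,1)^d)$, with $z\in\mathbb Z^d$ and $\ell\in\{2^{-j}/L:j\ge0\}$, that contain a design point. Give $Q$ the weight $n_Q\ell_Q^{2v}$. Only finitely many weights exceed any positive level.

Let $\mathcal H$ consist of the $J$ heaviest cubes, with ties broken arbitrarily. The integer $J\asymp N$ is fixed in Step 3. Let $b^{-2v}$ be the smallest weight in $\mathcal H$, so that

$$n_Q(b\ell_Q)^{2v}\ge1\quad(Q\in\mathcal H),\qquad n_Q(b\ell_Q)^{2v}\le1\quad(Q\notin\mathcal H).\tag{11}$$

**Step 2: a lower bound for the covariance.** We construct a matrix $K_0\succeq0$ such that

$$\operatorname{rank}K_0\le J,\qquad K_0\preceq K_a\ \text{ for } b\le a\le L,\qquad\log\det(I+K_0)\ge\gamma J,\tag{12}$$

where $\gamma>0$ depends only on $v,d,c_1$.

Let $\psi(x)=\prod_{j=1}^d(\sin x_j)/x_j=2^{-d}\int_{[-1,1]^d}e^{i\lambda\cdot x}d\lambda$. For $Q=\ell(z+[0,1)^d)$ and a small constant $\tau>0$, put

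$$u_Q=\tau(b\ell)^v\big(\psi(x_i/\ell-z)\big)_{i\le n},\qquad K_0=\sum_{Q\in\mathcal H}u_Qu_Q^\top .$$

The rank bound is clear. Parseval's identity for Fourier series on $[-\pi,\pi]^d$ gives, for $c\in\mathbb R^n$,

$$\sum_{Q:\,\ell_Q=\ell}(c^\top u_Q)^2\le\tau^2(b\ell)^{2v}\Big(\frac{\pi\ell}2\Big)^d\int_{[-1/\ell,1/\ell]^d}|c^\top e_\lambda|^2\,d\lambda.\tag{13}$$

Let $b\le a\le L$ and sum (13) over $\ell$. A side $\ell$ contributes at frequency $\lambda$ only if $\ell(a+|\lambda|)\le1+\sqrt d$. Summing the geometric series gives

$$c^\top K_0c\lesssim\tau^2\int|c^\top e_\lambda|^2\frac{a^{2v}}{(a+|\lambda|)^{2v+d}}\,d\lambda.$$

By (6), we can fix $\tau=\tau(v,d,c_1)$ so that $K_0\preceq K_a$.

For the determinant, start from $I$ and add the terms $u_Qu_Q^\top$ in order of nondecreasing side. Let $V$ be the matrix just before $Q$ is added, and let $c$ be the indicator vector of $\{i:x_i\in Q\}$. Then $|c^\top e_\lambda|\le n_Q$. Summing (13) over $\ell\le\ell_Q$ gives the first inequality in

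$$c^\top Vc\lesssim n_Q+n_Q^2(b\ell_Q)^{2v}\le2n_Q^2(b\ell_Q)^{2v}\lesssim(c^\top u_Q)^2.$$

The second is (11), and the third holds because $\psi\ge(\sin1)^d$ on $[0,1]^d$. Adding $Q$ therefore multiplies the determinant by

$$1+u_Q^\top V^{-1}u_Q\ge1+\frac{(c^\top u_Q)^2}{c^\top Vc}\ge e^\gamma$$

for some $\gamma=\gamma(v,d,c_1)>0$. This proves (12).

**Step 3: the event $\{A>b\}$ is negligible.** Let $S_0=K_0(I+K_0)^{-1}$. List the nonzero eigenvalues of $K_0$, padded with zeros, as $\kappa_1,\dots,\kappa_J$, and put $t_j=\log(1+\kappa_j)$. The function $t-1+e^{-t}$ is convex and increasing on $[0,\infty)$, so (12) gives

$$\log\det(I+K_0)-\operatorname{tr}S_0=\sum_{j=1}^J(t_j-1+e^{-t_j})\ge2\delta J,\qquad2\delta:=\gamma-1+e^{-\gamma}>0.$$

As $\delta$ does not depend on $J$, we may now fix $J=\lceil4C_0N/\delta\rceil$.

Let $T=(Y-f)^\top S_0(Y-f)$. Under $\mathbb P_0$ it has mean $\operatorname{tr}S_0$ and variance at most $2J$. Hence $\{T>\operatorname{tr}S_0+\delta J\}$ is negligible.

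Under $\mathbb P_\Pi$, given $A=a\in(b,L]$, the vector $Y-f$ is distributed as a $\mathcal N(0,I+K_0)$ vector plus an independent shift. For $Z\sim\mathcal N(0,1+\kappa)$ and any real $u$, completing the square gives

$$E\exp\Big(-\frac{\kappa(Z+u)^2}{2(1+\kappa)}\Big)\le(1+\kappa)^{-1/2}.$$

Applying this in an eigenbasis of $K_0$ yields $\mathbb E_\Pi(e^{-T/2}\mid A=a)\le\det(I+K_0)^{-1/2}$. By Markov's inequality,

$$\mathbb P_\Pi\big(b<A\le L,\ T\le\operatorname{tr}S_0+\delta J\big)\le e^{-\delta J/2}\le e^{-2C_0N}.$$

Thus $\{A>b\}$ is contained in a union of three negligible events.

**Step 4: least squares on $\{A\le b\}$.** Let $\mathcal Q$ consist of the maximal cubes among those of Step 1 that are not in $\mathcal H$. They are disjoint and cover the design. Each has side $1/L$ or is a child of a member of $\mathcal H$, so $\#\mathcal Q\lesssim L^d+J\lesssim N$.

Let $P$ be the projection of Lemma 3.1 for $\mathcal Q$, and define the real positive semidefinite matrix

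$$\Lambda=c_2b^{2v}\int(I-P)e_\lambda e_\lambda^*(I-P)\,|\lambda|^{-2v-d}\,d\lambda.$$

Lemma 3.1 and (11) give $\operatorname{tr}\Lambda\lesssim N$. By (6), $(I-P)K_a(I-P)\preceq\Lambda$ for every $a\le b$.

Let $P'$ be the orthogonal projection onto the span of $f$, the range of $P$, and the eigenvectors of $\Lambda$ with eigenvalue above $1$. There are at most $\operatorname{tr}\Lambda$ such eigenvalues, so $\operatorname{rank}P'\lesssim N$. Put

$$X=W-P'Y=(I-P')W-P'(Y-W).$$

Under $\mathbb P_\Pi$, given $A=a\le b$, this vector is centered Gaussian with covariance

$$\Sigma\preceq(I-P')\Lambda(I-P')+P'\preceq I,\qquad\operatorname{tr}\Sigma\lesssim N.$$

Therefore

$$\mathbb E_\Pi\big(e^{|X|^2/4}\mid A=a\big)=\det(I-\Sigma/2)^{-1/2}\le e^{\operatorname{tr}\Sigma/2}\le e^{O(N)}.$$

By Markov's inequality and Lemma 3.6, $\{A\le b,\ |X|^2>C_4N\}$ is negligible for a large constant $C_4$.

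Under $\mathbb P_0$, the variable $|P'(Y-f)|^2$ is chi-squared with $O(N)$ degrees of freedom. After enlarging $C_4$, Chebyshev's inequality shows that $\{|P'(Y-f)|^2>C_4N\}$ is negligible too. Since $P'f=f$, we have $W-f=X+P'(Y-f)$. The theorem follows for every $M\ge2\sqrt{C_4}$. ∎

## Appendix B. Ancillary Results

The first result finds the scale of the CH prior from the mixture representation of Ma and Bhadra (2023).

**Lemma B.1.** *For $\alpha>d/2+1$, the CH prior satisfies (6) with $a=\sqrt\alpha/\beta$ and constants independent of $\alpha$ and $\beta$.*

*Proof.* Let $G_\alpha$ and $G_v$ be independent gamma variables with unit rate and shapes $\alpha$ and $v$. The standard integral for $\mathcal K_v$ and the density of $G_\alpha/G_v$ turn (1) and (2) into

$$C_M(h)=\sigma^2E\,e^{-vh^2/(2\phi^2G_v)},\qquad C_{CH}(h)=\sigma^2E\,e^{-vh^2G_\alpha/(\beta^2G_v)}.$$

So the CH spectral density is the average of the Matérn densities with $1/\phi=a\sqrt{2U}$, where $U=G_\alpha/\alpha$.

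For each positive integer $k$ we have $EU^k=\prod_{j=0}^{k-1}(1+j/\alpha)\le k!$. Hence $EU^v$ is bounded, which gives the upper bound in (6). Also $EU=1$ and $\operatorname{Var}U=1/\alpha<2/3$, so $\Pr(0.1<U<1.9)\ge1/6$ by Chebyshev's inequality. On this event $1/\phi\asymp a$, which gives the lower bound. ∎

The remaining two results justify the corrections announced in the Introduction and are not used in the proofs above. Both rest on orthogonality: for distinct points of the lattice $\rho\mathbb Z^d$,

$$\int_{[-\pi/\rho,\pi/\rho]^d}e_\lambda e_\lambda^*\,d\lambda=(2\pi/\rho)^dI.\tag{14}$$

**Proposition B.2.** *In part 1 of Theorem 3.5, there are designs for which $R_n\gtrsim\alpha^{vd/(2v+d)}\varepsilon_n^2$ for every $w_0$ and all large $n$.*

*Proof.* Take $n$ distinct points of $\mathcal T\cap\rho\mathbb Z^d$ with $\rho\asymp n^{-1/d}$. Here $a=\sqrt\alpha\,a_n$ and $r^d=\alpha^{vd/(2v+d)}N$, so $a\le r\le\pi/\rho$ for large $n$. By (6) and (8), $m(\lambda)\gtrsim1/n$ for $|\lambda|\le r$. For a small constant $c>0$, the matrix

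$$K'=\frac cn\int_{|\lambda|\le r}e_\lambda e_\lambda^*\,d\lambda$$

therefore satisfies $K'\preceq K$, and also $K'\preceq I$ by (14). It follows that

$$S=I-(I+K)^{-1}\succeq I-(I+K')^{-1}\succeq K'/2.$$

The identity in (4) now gives $nR_n\ge\operatorname{tr}S\gtrsim r^d$. ∎

**Proposition B.3.** *Let $\Pi$ be either hierarchical prior of Section 3.4. Suppose that $\bar\varepsilon_n\to0$ and $\bar N=n\bar\varepsilon_n^2\to\infty$. For large $n$, no Borel set $B_n\subset C(\mathcal T)$ with $\Pi(B_n^c)\le e^{-4\bar N}$ can be covered by $e^{\bar N}$ supremum-norm balls of radius $\bar\varepsilon_n$.*

*Proof.* Suppose that such a set exists, and define $s$ by $D_1(2s)^d=\bar N$. For large $n$, condition (10) gives the interval $[s,2s]$ prior mass at least $C_1e^{-\bar N}$. So $\Pi(B_n\mid A=a)\ge1/2$ for some $a\in[s,2s]$, and one of the covering balls has conditional probability at least $e^{-\bar N}/2$.

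The lattice $a^{-1}\mathbb Z^d$ has $\nu\asymp\bar N$ points in $\mathcal T$. By (6), $m\gtrsim a^{-d}$ on $[-\pi a,\pi a]^d$. By (14), the covariance matrix at these points is therefore at least $cI$ for a constant $c>0$, and the joint density is at most $(2\pi c)^{-\nu/2}$. Every ball of radius $\bar\varepsilon_n$ thus has conditional probability at most $(C\bar\varepsilon_n)^\nu$. This is smaller than $e^{-\bar N}/2$ for large $n$, a contradiction. ∎
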